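# Surplus clusters in $k$-means clustering of extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical $k$-means, applied to rank-transformed extremes, recovers the atoms of the spectral measure of a max-linear model when $k$ equals the number of factors. For larger $k$ the theoretical cluster centers are not unique, and the known consistency results do not apply. We determine how far they extend, for globally optimal centers and a fixed model with standard Fréchet factors in which some component depends on at least two factors. Suppose that the number of retained observations is of order $l_n$, where $l_n\to\infty$ and $l_n/n\to0$. There is a constant $\kappa_*$ such that the centers converge in probability to the set of atoms if $\limsup l_n^2/(n\log\log n)<\kappa_*$. If the lower limit exceeds $\kappa_*$, they contain a spurious prototype with probability tending to one. With surplus centers, no such sequence $l_n$ gives a polynomial rate in the Hausdorff distance. Below the threshold and with one surplus center, the error is $l_n^{-U_n/2}$, where $U_n$ is asymptotically uniform on $[0,1]$. We also find the smallest penalty per cluster with which the $k$-means criterion selects the number of factors consistently from a bounded range.

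## 1 Introduction

Clustering the directions of the largest observations is a simple way to summarize extremal dependence. Janßen and Wan (2020) standardize the margins by ranks, apply spherical $k$-means to the observations of largest norm, and read each center as a prototype of an extremal event. Their Proposition 3.3 gives consistency for every intermediate number of exceedances, provided that the optimal centers of the spectral measure are unique. In a max-linear model with $q$ factors, uniqueness holds for $k=q$. It fails for every $k>q$, since the surplus centers can be placed anywhere. This case matters because $q$ is unknown. An elbow plot has to pass beyond $q$, and one of their simulations fits three clusters to a model with two factors.

Pollard (1981) already pointed out that a surplus center is not controlled by the limiting problem. Jaffe (2022) removes the uniqueness assumption from the consistency theory of $k$-means, but under a non-singularity condition that excludes this case. Blanchard, Jaffe and Zhivotovskiy (2025) show that very small clusters cause inconsistency when the variance is infinite, which cannot happen on a sphere. For extremes, Fomichov and Ivanovs (2023) study when cluster centers identify groups of concomitant variables. Avella Medina, Davis and Samorodnitsky (2024) analyze spectral clustering in factor models, at thresholds so high that no exceedance has two large factors.

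The closest work is by Deng, Tang and Bai (2024), who estimate $q$ consistently by a penalized silhouette. Their penalty responds to two effects seen in experiments with $k>q$: a few isolated points may form a cluster, or one true cluster may be split. To our knowledge, it has not been determined which of the two effects occurs.

The aim of this paper is twofold. First, we show that the two effects are separated by a sharp threshold at $l_n\sim(\kappa_*n\log\log n)^{1/2}$, and we locate the spurious prototypes that appear above it (Theorem 3.1). Second, we prove a lower bound that rules out every polynomial rate for the set of centers, and we find the limit law of the random exponent below the threshold when $k=q+1$ (Theorem 4.1). All results concern a fixed max-linear model with Fréchet factors that satisfies Assumption (A) below, a fixed $k$, deterministic $l_n$, and global minimizers of the criterion.

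Two familiar mechanisms compete for a surplus center. Exceedances with two large factors are described by hidden regular variation, see Das, Mitra and Resnick (2013). They offer a gain of order $l_n^2/n$. The errors of the rank transformation offer a gain of order one on each of about $\log l_n$ scales, and the best scale offers order $\log\log l_n$. This way of producing an iterated logarithm goes back to Darling and Erdős (1956), and for overfitted mixtures to Hartigan (1985). The uniform law reflects the uniform location of the maximum of a stationary Gaussian process, see Leadbetter, Lindgren and Rootzén (1983).

Section 2 introduces the procedure and the two constants that determine $\kappa_*$. Section 3 contains the main result. Section 4 applies it to rates of convergence and to the choice of $k$. Section 5 gives an example.

## 2 Background

### 2.1 Max-linear models and spherical $k$-means

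Let $\|\cdot\|$ be the Euclidean norm, $\mathbb S=\{x\in[0,\infty)^d:\|x\|=1\}$ and $\theta(x)=x/\|x\|$. We observe i.i.d. copies $X^1,\dots,X^n$ of the vector with components
$$X_j=\max_{1\le i\le q}a_{ji}Z_i,\qquad j=1,\dots,d,$$
where $Z_1,\dots,Z_q$ are independent standard Fréchet variables. Write $a_i=(a_{1i},\dots,a_{di})$.

**Assumption (A).** The vectors $a_i\in[0,\infty)^d$ are non-zero, and their directions $s_i=\theta(a_i)$ are distinct. Moreover, $\sum_ia_{ji}=1$ for all $j$, and at least one $a_{ji}$ lies in $(0,1)$.

The last condition excludes only independent blocks of identical components. The spectral measure has support $\Sigma=\{s_1,\dots,s_q\}$. We denote the smallest positive coefficient by $a_*$.

Let $l=l_n$ be an intermediate sequence, that is, $l\to\infty$ and $l/n\to0$. Following Janßen and Wan, set
$$R_j^t=\#\{t'\le n:X_j^{t'}\ge X_j^t\},\qquad \hat Y^t=(n/R_j^t)_{j\le d},\qquad I=\{t:\|\hat Y^t\|\ge n/l\},\qquad \Theta_t=\theta(\hat Y^t).$$
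For a finite set $A\subset\mathbb S$, the total cosine dissimilarity is
$$V(A)=\sum_{t\in I}\min_{c\in A}\bigl(1-\langle\Theta_t,c\rangle\bigr)=\frac12\sum_{t\in I}\operatorname{dist}(\Theta_t,A)^2 .$$
Let $A_k^n$ be any measurable minimizer among sets of at most $k$ points, and let $V_k=V(A_k^n)$. The elbow plot shows $V_k/|I|$. Clusters are formed by assigning each $t\in I$ to a nearest center. We write $D_n=d_H(A_k^n,\Sigma)$ for the Hausdorff error and abbreviate
$$b=l^2/n,\qquad L=\log\log l,\qquad \rho=b+L .$$

Throughout, "whp" means with probability tending to one. The letter $C$ denotes a constant, and $K$ denotes a random variable of order $O_P(1)$. Both may change from line to line.

### 2.2 Exceedances with two large factors

For $i\ne h$, let $w_{ih}(x,y)$ be the componentwise maximum of $a_i/x$ and $a_h/y$. For a finite, possibly empty set $G\subset\mathbb S$, put
$$g_G(s)=\tfrac12\operatorname{dist}(s,\Sigma)^2-\tfrac12\operatorname{dist}(s,\Sigma\cup G)^2$$
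and
$$H(G)=\sum_{i\ne h}\iint_{0<x<y}\mathbf 1\{\|w_{ih}(x,y)\|\ge1\}\,g_G\bigl(\theta(w_{ih}(x,y))\bigr)\,dx\,dy .\tag{2.1}$$
The integrand vanishes for $x>\sqrt d$. It is at most $C(x/y)^2$, because $\|\theta(w_{ih}(x,y))-s_i\|\le Cx/y$. Hence $H$ is finite and continuous in the points of $G$, and the region $x/y\le\varepsilon$ contributes at most $C\varepsilon$.

Set $H_r=\max_{|G|\le r}H(G)$. Since $g_{G\cup G'}=\max(g_G,g_{G'})$, the function $H$ is subadditive, and so $H_r\le rH_1$. As $x/y$ runs through $(0,\infty)$, the direction of $w_{ih}(x,y)$ traces a curve from $s_i$ to $s_h$. Adding to $G$ a point of this curve outside $\Sigma\cup G$ increases $H$ strictly. Thus $0=H_0<H_1<H_2<\cdots$. By continuity,
$$\omega(\eta):=\max\{H(\{c\}):\operatorname{dist}(c,\Sigma)\le\eta\}\to0,\qquad\eta\to0 .$$

### 2.3 The error of the rank transformation

Let $B_1,\dots,B_q$ be independent standard Brownian motions. Then each $\beta_j(x)=\sum_hB_h(a_{jh}x)$ is a standard Brownian motion. With $P_i$ the orthogonal projection onto $s_i^\perp$, define
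$$e_i(x)=-\frac1{\|a_i\|\,x}\,P_i\Bigl(a_{ji}^2\,\beta_j(x/a_{ji})\Bigr)_{j\le d},\qquad x>0,$$
where entries with $a_{ji}=0$ are read as zero. We will see that $e_i(r)$ approximates the angular error of the observation with the $r$-th largest value of $Z_i$. Put
$$\gamma=\sup\frac1{|E|}\operatorname{Var}\int_E\langle u,e_i(x)\rangle\,dx .\tag{2.2}$$
The supremum is over $i\le q$, unit vectors $u$, and Borel sets $E\subset(0,\infty)$ of Lebesgue measure $0<|E|<\infty$.

Since $\mathbb E\|e_i(x)\|^2\le C/x$, the integral in (2.2) has standard deviation at most $C|E|^{1/2}$. So $\gamma<\infty$.

Assumption (A) gives $\gamma>0$. Otherwise all $e_i$ vanish, so that $a_{ji}\beta_j(x/a_{ji})$ is the same for all $j$ with $a_{ji}>0$. Comparing variances shows that these $a_{ji}$ coincide, and then so do the corresponding $\beta_j$. As $\operatorname{Var}(\beta_j(1)-\beta_{j'}(1))=\sum_h|a_{jh}-a_{j'h}|$, any two rows of $(a_{ji})$ that share a factor are equal. A row with two positive entries would then make two columns proportional. This contradicts (A).

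### 2.4 Probabilistic tools

We use three standard results.

* **Strong approximation.** A unit Poisson process $\Pi$ and a Brownian motion $B$ can be coupled so that $\sup_{x\ge0}|\Pi(x)-x-B(x)|/\log(2+x)<\infty$ a.s. This is the Komlós–Major–Tusnády approximation, see Ethier and Kurtz (1986), Section 7.5.
* **Gaussian suprema.** Let $M$ be the a.s. finite supremum of a countable centered Gaussian family with variances at most $\sigma^2$. Then $\mathbb EM<\infty$ and $P(M>\mathbb EM+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$ (Adler and Taylor 2007, Theorem 2.1.1). Also, $y\mapsto P(M\le y)$ is log-concave. For finite families this follows from Prékopa (1971), and it passes to the limit.
* **Stationary maxima.** Consider a centered stationary Gaussian sequence with variance $\sigma^2$ and geometrically decaying correlations. The maximum of $N$ consecutive terms is $(1+o_P(1))\sigma\sqrt{2\log N}$ (Berman 1964).

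Brownian paths are locally Hölder continuous of order $1/3$. The Borel–Cantelli lemma, applied to pairs of integers and to unit intervals, gives
$$|B(x)-B(y)|\le K\sqrt{(1+|x-y|)\log(2+x+y)},\qquad x,y\ge0 .\tag{2.3}$$
It follows that $\|e_i(x)-e_i(\lceil x\rceil)\|\le Kx^{-2/3}$ for all $x>0$. Hence, for all $x\ge1$ and all $E$,
$$\|e_i(x)\|\le K\sqrt{\frac{\log(2+x)}x},\qquad\int_E\|e_i(y)-e_i(\lceil y\rceil)\|\,dy\le K|E|^{1/3}.\tag{2.4}$$

## 3 The main result

Set
$$\kappa_n=\frac{l_n^2}{n\log\log n},\qquad\kappa_*=\frac{\gamma}{H_1}\in(0,\infty).$$

**Theorem 3.1.** *Assume (A), let $l_n$ be intermediate, and let $k=q+m$ with $m\ge1$ fixed.*

*a) If $\limsup\kappa_n<\kappa_*$, then $D_n\to0$ in probability.*

*b) If $\liminf\kappa_n>\kappa_*$, then $P(D_n\ge\varepsilon_0)\to1$, where $\varepsilon_0>0$ depends only on the model and on $m$.*

*c) Suppose that $\kappa_n\to\kappa\in[0,\infty]$. Let $\mathcal G_\kappa$ be the family of maximizers of $\kappa H(G)-\gamma|G|$ among sets with $|G|\le m$. For $\kappa=\infty$, take the maximizers of $H(G)$ instead. Then*
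$$\inf_{G\in\mathcal G_\kappa}d_H(A_k^n,\Sigma\cup G)\to0\quad\text{in probability.}$$

*d) For every intermediate sequence,*
$$V_q-V_{q+m}=\max_{0\le r\le m}\Bigl\{H_r\frac{l_n^2}n+(m-r)\gamma\log\log l_n\Bigr\}+o_P\Bigl(\frac{l_n^2}n+\log\log l_n\Bigr).$$

**Remark 3.2.** For $\kappa=\infty$ all $m$ surplus centers stay away from $\Sigma$, because $H_m>H_{m-1}$. Their clusters contain a vanishing fraction of the exceedances. They are therefore asymptotically invisible in the Wasserstein distance, which Janßen and Wan use to evaluate their overfitted model. They do appear in a list or plot of the prototypes.

The proof needs two lemmas. The first concerns the best gain that the rank errors offer to a cluster of size $x$. This gain is $M(x)^2/2$, where
$$M(x)=\max_{i\le q}\ \sup_{|E|\le x}\ \frac1{\sqrt x}\Bigl\|\int_Ee_i(y)\,dy\Bigr\|.$$
By Brownian scaling, the law of the process $(M(\lambda x))_{x>0}$ does not depend on $\lambda>0$. We call an interval $[x,2x]$ an *octave*.

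**Lemma 3.3.**

*a) The supremum of $M$ over an octave is a.s. finite. For $\alpha>0$, the supremum of $M^2$ over $O((\log l)^\alpha)$ deterministic octaves is at most $(2\alpha\gamma+o_P(1))L$.*

*b) Let $0<\alpha<\alpha'$ and $0<\gamma'<\gamma$. Whp, the supremum of $M^2$ over $[l^\alpha,l^{\alpha'}]$ is at least $2\gamma'L$. Moreover, for some $i$ there are whp $m$ disjoint non-empty sets $F$ of integers in $[l^\alpha,l^{\alpha'}]$ with*
$$\Bigl\|\sum_{r\in F}e_i(r)\Bigr\|^2\ge2\gamma'|F|L .$$

*Proof.* a) The variable $M^*=\sup_{1\le x\le2}M(x)$ is finite by (2.4). It is the supremum of the centered Gaussian variables $x^{-1/2}\int_E\langle u,e_i\rangle$, whose variances are at most $\gamma$. A countable subfamily suffices: take rational $x$, finite unions $E$ of rational intervals, and $u$ in a countable dense set. The Gaussian tail bound and a union bound give the claim.

b) Choose $i$, $u$ and $E$ for which the ratio in (2.2) equals some $\gamma''>\gamma'$. By approximation and scaling, we may take $E$ to be a finite union of intervals $(x,y]$ with positive integer endpoints. The sequence
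$$\chi_p=|2^pE|^{-1/2}\int_{2^pE}\langle u,e_i(x)\rangle\,dx$$
is stationary Gaussian with variance $\gamma''$. The covariance of the integrands at $x$ and $y$ is at most $C/\max(x,y)$ in absolute value, so its correlations decay geometrically.

For order $\log l$ consecutive values of $p$, both the set $2^pE$ and its measure lie in $[l^\alpha,l^{\alpha'}]$. The maximum of the corresponding $\chi_p$ is $(1+o_P(1))\sqrt{2\gamma''L}$. This proves the first claim. For the second, apply the argument to $m$ disjoint subintervals of $[\alpha,\alpha']$, and use (2.4) to replace integrals by sums. $\square$

Next we connect the data with $e_i$ and $H$. The variables $\xi_i^t=n/Z_i^t$ are independent and exponential with mean $n$. Let $x_t<y_t$ be the two smallest among $\xi_1^t,\dots,\xi_q^t$. The *type* $i(t)$ is the index at which $x_t$ is attained. The *position* $r(t)$ is the rank of $x_t$, from below, among $\xi_{i(t)}^1,\dots,\xi_{i(t)}^n$. Observations of the same type have distinct positions. Put
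$$I_i=\{t\in I:i(t)=i\},\qquad\Delta_t=\Theta_t-s_{i(t)},\qquad\zeta_t=x_t/y_t,\qquad\delta=n^{-1/2}+l/n .$$

**Lemma 3.4.** *The sample and $B_1,\dots,B_q$ can be defined on one probability space so that the following hold, with $c_0=a_*/3$ and $C_0=3\sqrt d$.*

*a) Whp, $x_t\le C_0l$ and $r(t)\le C_0l$ for all $t\in I$. For each $i$, all but $O_P(b)$ of the positive integers $r\le c_0l$ are positions of members of $I_i$.*

*b) For all $t\in I$,*
$$\|\Delta_t-e_{i(t)}(r(t))\|\le K\bigl(r(t)^{-2/3}+\delta+\zeta_t\bigr).\tag{3.1}$$
*Furthermore, $\sum_{t\in I}\zeta_t=O_P(b\log(n/l))$ and $\sum_{t\in I}\|\Delta_t\|^2=o_P(l)$.*

*c) There is a sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge\max\{1/\log l,\sqrt{l/n}\}$ that has the following properties. Call $t\in I$ pure if $\zeta_t\le\varepsilon_n$, and mixed otherwise. Then there are $O_P(b/\varepsilon_n)$ mixed observations, and*
$$\sum_{t\text{ pure}}\|\Delta_t-e_{i(t)}(r(t))\|^2=o_P(\rho),\tag{3.2}$$
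$$\sup_{|G|\le k}\Bigl|\sum_{t\text{ mixed}}g_G(\Theta_t)-bH(G)\Bigr|=o_P(\rho).\tag{3.3}$$

*Proof.* For $i\ne h$, the sub-probability density of $(x_t,y_t)$ on the event $\{x_t=\xi_i^t,\ y_t=\xi_h^t\}$ is
$$n^{-2}\exp\{-(x+(q-1)y)/n\},\qquad0<x<y .\tag{3.4}$$

*The coupling.* Take independent pairs $(\Pi_i,B_i)$ as in Section 2.4, and let $\Gamma_{i,r}$ be the arrival times of $\Pi_i$. Use $-n\log(1-\Gamma_{i,r}/\Gamma_{i,n+1})$, $r\le n$, as the order statistics of $(\xi_i^t)_{t\le n}$. Assign them to the indices $t$ by independent uniform permutations. Then
$$\#\{t:\xi_i^t\le x\}=\Pi_i(x'),\qquad x'=\Gamma_{i,n+1}(1-e^{-x/n}).$$
Fix any $C$. For $x\le Cl$ we have $|x'-x|\le Kx\delta$. The strong approximation and (2.3) therefore give
$$\bigl|\#\{t:\xi_i^t\le x\}-x-B_i(x)\bigr|\le K(1+x^{1/3}+x\delta),\qquad x\le Cl.\tag{3.5}$$

Let $T_j^t=n/X_j^t=\min_i\xi_i^t/a_{ji}$ and $N_j(x)=\#\{t:T_j^t\le x\}$, so that $R_j^t=N_j(T_j^t)$. For $x\le Cl$, the sum $\sum_i\#\{t:\xi_i^t\le a_{ji}x\}$ exceeds $N_j(x)$ by at most
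$$q\,\#\{t:y_t\le x\}\le qx\sum_{t\le n}\frac{\mathbf 1\{y_t\le Cl\}}{y_t}.$$
By (3.4), the last sum has mean $O(l/n)$. Hence
$$|N_j(x)-x-\beta_j(x)|\le K(1+x^{1/3}+x\delta),\qquad x\le Cl.\tag{3.6}$$
The law of large numbers gives $K^{-1}\le\Gamma_{i,r}/r\le K$ for all $r$. The sample $(T_j^t)_t$ has the same law as $(\xi_i^t)_t$, so the representation of the order statistics also yields
$$R_j^t\ge\min(T_j^t,n)/K\quad\text{for all }t,j.\tag{3.7}$$

a) If $t\in I$, then $R_j^t\le\sqrt d\,l$ for some $j$. By (3.6) and (3.5), whp every such $t$ satisfies $x_t\le T_j^t\le2\sqrt d\,l$ and $r(t)\le C_0l$.

Conversely, whp every $t$ for which $\xi_i^t$ has rank at most $c_0l$ satisfies $\xi_i^t\le a_*l/2$. For $a_{ji}>0$ this gives $T_j^t\le l/2$ and $R_j^t\le l$, so $t\in I$. If its type is not $i$, then $y_t\le l$. By (3.4), the expected number of observations with $y_t\le l$ is $O(b)$.

b) Write $i=i(t)$ and $r=r(t)$. The left-hand side of (3.1) is at most $K$, so we may assume that $\zeta_t\le a_*$. The coupling and (3.5) give
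$$K^{-1}\le x_t/r\le K,\qquad|x_t-r|\le K(r^{3/5}+r\delta).$$
If $a_{ji}>0$, then $T_j^t=x_t/a_{ji}$. By (2.3),
$$|\beta_j(x_t/a_{ji})-\beta_j(r/a_{ji})|\le K(r^{1/3}+r\delta),\qquad|\beta_j(r/a_{ji})|\le Kr^{3/5}.$$
Inserting these bounds in (3.6), we obtain
$$\Bigl|\frac{a_{ji}R_j^t}{x_t}-1-\frac{a_{ji}\beta_j(r/a_{ji})}r\Bigr|\le K(r^{-2/3}+\delta).$$
If $a_{ji}=0$, then $T_j^t\ge y_t$, and (3.7) gives $x_t/R_j^t\le K(\zeta_t+\delta)$.

Now $\Theta_t=\theta((x_t/R_j^t)_j)$, and $\theta$ has derivative $P_i/\|a_i\|$ at $a_i$. All the perturbations above are at most $K(r^{-2/5}+\delta+\zeta_t)$. When this bound is below a small constant, Taylor's formula gives (3.1), since $r^{-4/5}\le r^{-2/3}$. Otherwise (3.1) holds after enlarging $K$.

Integration of (3.4) shows, for $0<\varepsilon\le1$, that
$$\mathbb E\sum_{t:\,x_t\le C_0l}\zeta_t\le Cb\log\frac nl,\qquad
\mathbb E\sum_{t:\,x_t\le C_0l,\ \zeta_t\le\varepsilon}\zeta_t^2\le C\varepsilon b,\qquad
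\mathbb E\,\#\{t:x_t\le C_0l,\ \zeta_t>\varepsilon\}\le\frac{Cb}\varepsilon.\tag{3.8}$$
Also $l\delta^2=o(\rho)$. With (2.4) and (3.1), this gives $\sum_{t\in I}\|\Delta_t\|^2=O_P(\log^2l+b)=o_P(l)$.

c) First fix $\varepsilon>0$, and let $\mathcal T=\{t:x_t\le C_0l,\ \zeta_t>\varepsilon\}$. For $t\in\mathcal T$ put $w_t=w_{ih}(x_t/l,y_t/l)$, where $i$ and $h$ are the indices of $x_t$ and $y_t$. By (3.4), for each pair $(i,h)$ the points $(x_t/l,y_t/l)$ have intensity $b(1+o(1))$, uniformly on the bounded region in question.

Fix $\eta>0$. The expected number of $t\in\mathcal T$ with $x_t\le\eta l$ is at most $C\eta^2b/\varepsilon$. The expected number whose third smallest $\xi$-value is below $\sqrt{nl}$ is $o(b)$. For the remaining $t$ we have $\|(l/T_j^t)_j-w_t\|\le\sqrt{dl/n}$. Moreover, (3.6) and monotonicity give
$$\sup_{x\ge\eta l}|l/N_j(x)-l/x|=o_P(1).$$
So $\|l\hat Y^t/n-w_t\|=o_P(1)$ uniformly over these $t$.

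The functions $g_G$ are uniformly bounded and uniformly Lipschitz. The set $\{\|w_{ih}\|=1\}$ is Lebesgue-null, by homogeneity. Letting $\eta\to0$, we obtain, uniformly in $G$,
$$\sum_{t\in I,\ \zeta_t>\varepsilon}g_G(\Theta_t)=\sum_{t\in\mathcal T}\mathbf 1\{\|w_t\|\ge1\}\,g_G(\theta(w_t))+o_P(b).$$
The sum on the right has variance $O(b)$ and mean $bH^\varepsilon(G)+o(b)$, where $H^\varepsilon$ is (2.1) restricted to $x/y>\varepsilon$. Since $\sqrt b=o(\rho)$, it equals $bH^\varepsilon(G)+o_P(\rho)$. A finite net of the family $\{g_G\}$ makes this uniform in $G$.

Finally, $0\le H-H^\varepsilon\le C\varepsilon$. A diagonal choice of $\varepsilon_n\to0$, which can be made as slow as we wish, gives (3.3). The other two claims follow from (3.1) and (3.8). $\square$

*Proof of Theorem 3.1.* For $U\subset I_i$, let $\Delta(U)=\sum_{t\in U}\Delta_t$. The gain from assigning $U$ to a point $c$ instead of $s_i$ is
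$$\phi(U,c)=\frac12\sum_{t\in U}\bigl(\|\Delta_t\|^2-\|\Theta_t-c\|^2\bigr)=\langle c-s_i,\Delta(U)\rangle-\frac{|U|}2\|c-s_i\|^2 .\tag{3.9}$$
For non-empty $U$ we have
$$\frac{\|P_i\Delta(U)\|^2}{2|U|}\le\max_{c\in\mathbb S}\phi(U,c)\le\frac{\|\Delta(U)\|^2}{2|U|}.\tag{3.10}$$
The upper bound follows by completing the square. For the lower bound, take $c=\theta(v)$ with $v=\sum_{t\in U}\Theta_t$. Then $\phi(U,c)=\|v\|-\langle s_i,v\rangle=\|P_iv\|^2/(\|v\|+\langle s_i,v\rangle)$.

By (2.4), (3.2), the Cauchy–Schwarz inequality and Lemma 3.3 a),
$$\frac{\|\Delta(U)\|^2}{2|U|}\le\frac12M(|U|)^2+o_P(\rho)\le\gamma L+o_P(\rho),\tag{3.11}$$
uniformly over non-empty sets $U\subset I_i$ of pure observations.

Put $J_n(G)=bH(G)+(m-|G|)\gamma L$. We show that, for every $m\ge0$,
$$V(\Sigma)-V_{q+m}=\max_{|G|\le m}J_n(G)+o_P(\rho).\tag{3.12}$$

*Step 1: lower bound.* By (3.4), whp no observation has both $x_t\le2l^{1/4}$ and $y_t\le n^{2/3}$. Hence, whp, for each $i$ every integer in $[l^{1/8},l^{1/4}]$ is the position of a pure member of $I_i$. By (3.1), whp the atom nearest to each of these observations is $s_i$.

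Fix $\gamma'<\gamma$. We use Lemma 3.3 b), (3.2), (3.10) and $P_ie_i=e_i$. They provide $m$ disjoint sets of such observations, each of which gains at least $\gamma'L-o_P(\rho)$ from a center of its own.

Now add to $\Sigma$ a set $G$ with $|G|\le m$, together with $m-|G|$ of these centers. No observation loses, and the mixed observations gain at least $bH(G)-o_P(\rho)$ by (3.3). Letting $\gamma'\uparrow\gamma$ proves the lower bound in (3.12).

*Step 2: upper bound.* For $c\in A_k^n$, let $U_{i,c}$ be the set of pure observations of type $i$ assigned to $c$. Let $c_i$ be a center for which $U_{i,c}$ is largest. We call $c_i$ the *main center* of $s_i$. By Lemma 3.4, whp $|U_{i,c_i}|\ge c_0l/(2k)$. Since $V_k\le V(\Sigma)\le\frac12\sum_{t\in I}\|\Delta_t\|^2$,
$$|U_{i,c_i}|\,\|c_i-s_i\|^2\le4\sum_{t\in I}\|\Delta_t\|^2=o_P(l).$$
So $c_i\to s_i$ in probability. Whp the size $|U_{i,c_i}|$ lies in a bounded number of deterministic octaves, and (3.11) gives $\phi(U_{i,c_i},c_i)=o_P(\rho)$.

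For vectors $\Delta,e$ and fixed $\eta>0$,
$$\|\Delta\|^2\,\mathbf 1\{\|\Delta\|>\eta/2\}\le4\|e\|^2\,\mathbf 1\{\|e\|>\eta/4\}+4\|\Delta-e\|^2 .$$
As $e_i(r)\to0$ a.s., (3.2) implies
$$\sum_{t\text{ pure}}\|\Delta_t\|^2\,\mathbf 1\{\|\Delta_t\|>\eta/2\}=o_P(\rho).\tag{3.13}$$
Choose $\eta_n\to0$ with $\eta_n\ge1/\log l$ so slowly that (3.13) holds with $\eta=\eta_n$ and that whp $\|c_i-s_i\|\le\eta_n$ for all $i$. If $\|c-s_i\|>\eta_n$, a summand in (3.9) can be positive only when $\|\Delta_t\|>\eta_n/2$. All such pairs $(i,c)$ together therefore gain at most $o_P(\rho)$.

Let $G_n$ be the set of centers at distance more than $\eta_n$ from $\Sigma$. A center that is neither a main center nor in $G_n$ is called a *satellite*. It is within $\eta_n$ of exactly one atom $s_i$, and we write $U_c=U_{i,c}$. Whp there are at most $m-|G_n|$ satellites. By subadditivity, $H(A_k^n)\le H(G_n)+k\omega(\eta_n)$. Using (3.3) for the mixed observations, we get
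$$V(\Sigma)-V_k\le bH(G_n)+\sum_{c\text{ satellite}}\phi(U_c,c)+o_P(\rho)\le J_n(G_n)+o_P(\rho).\tag{3.14}$$
This proves (3.12). Subtracting the case $m=0$ gives d).

*Step 3: the centers.* By (3.12) and (3.14),
$$J_n(G_n)\ge\max_{|G|\le m}J_n(G)-o_P(\rho),\qquad d_H(A_k^n,\Sigma\cup G_n)\le\eta_n\ \text{ whp}.\tag{3.15}$$
Suppose that $\kappa_n\to\kappa$. Then also $b/L\to\kappa$. Indeed, both ratios tend to zero along $l\le n^{1/3}$, and $L\sim\log\log n$ along $l>n^{1/3}$. Thus $J_n/\rho$ converges uniformly to a function whose family of maximizers is $\mathcal G_\kappa$.

The subsets of $\mathbb S$ with at most $m$ points form a compact space under $d_H$, with $\emptyset$ as an isolated point. On this space $H$ is continuous and $|G|$ is lower semicontinuous, so the limit function is upper semicontinuous. Outside any neighborhood of $\mathcal G_\kappa$ it therefore stays a fixed amount below its maximum. Now (3.15) gives c).

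If $\kappa<\kappa_*$, then $H(G)\le|G|H_1$ shows that $\mathcal G_\kappa=\{\emptyset\}$. If $\kappa>\kappa_*$, comparison with the best singleton shows that every $G\in\mathcal G_\kappa$ is non-empty and has $H(G)\ge H_1$. Choose $\varepsilon_0$ with $\omega(2\varepsilon_0)<H_1/m$. Then every such $G$ has a point at distance more than $2\varepsilon_0$ from $\Sigma$. Parts a) and b) follow by passing to subsequences along which $\kappa_n$ converges. $\square$

**Remark 3.5.** Suppose that the true margins are used instead of ranks. Then $N_j(x)$ is replaced by $n(1-e^{-x/n})$, and Lemma 3.4 holds with $e_i=0$. If $b\to\infty$, the proof above applies with $\gamma=0$ and $\rho=b$, and it gives the conclusion of part b). So in the range $\sqrt n\ll l_n\ll\sqrt{n\log\log n}$, the overfitted centers are consistent with ranks and inconsistent with the true margins.

## 4 Application to rates of convergence and the choice of $k$

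Below the threshold, a surplus center settles on a scale at which the rank errors happen to be large. All scales are equally likely on a logarithmic axis, and this makes the rate of convergence random. Let $\nu_n$ be the size of the smallest cluster.

**Theorem 4.1.** *Assume (A), let $l_n$ be intermediate, let $k=q+m$ with $m\ge1$ fixed, and let $\alpha\in(0,1)$.*

*a) We have $\liminf P(D_n\ge l_n^{-\alpha/2})\ge\alpha$. In particular, there is no $\varepsilon>0$ for which $D_n=O_P(l_n^{-\varepsilon})$.*

*b) If $\limsup\kappa_n<\kappa_*$, then every atom has a center within distance $O_P(l_n^{-1/2})$, and*
$$\limsup P(D_n\ge l_n^{-\alpha/2})\le1-(1-\alpha)^m,\qquad\frac{\nu_nD_n^2}{\log\log l_n}\to2\gamma\ \text{ in probability}.$$
*If in addition $m=1$, then both $-2\log D_n/\log l_n$ and $\log\nu_n/\log l_n$ converge in distribution to the uniform law on $[0,1]$.*

For the proof, fix an integer $J>m$. Put $\Lambda=\exp\sqrt{\log l}$ and $z_p=l^{p/J}$ for $0\le p\le J$, and define
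$$\mathcal B_p=[\Lambda z_{p-1},\,z_p/\Lambda],\qquad M_p=\sup_{x\in\mathcal B_p}M(x),\qquad p=1,\dots,J .$$
We call $\mathcal B_p$ the $p$-th *block*. Note that $\Lambda$ grows faster than every power of $\log l$. By Lemma 3.3, $M_p^2=(2\gamma+o_P(1))L$.

**Lemma 4.2.** *Whp, $|M_p-M_{p'}|>\Lambda^{-1/8}$ for all $p\ne p'$. The ranking of $M_1,\dots,M_J$ is asymptotically uniform on the $J!$ permutations.*

*Proof.* Let $\tilde M_p$ be defined like $M_p$, with every $B_h$ replaced by $B_h(\cdot\wedge z_p)-B_h(\cdot\wedge z_{p-1})$. By independence of increments and scaling, $\tilde M_1,\dots,\tilde M_J$ are i.i.d.

The quantity $M(x)$ is a seminorm of $(B_1,\dots,B_q)$. For the paths $B_h(\cdot\wedge1)$ we have $\|e_i(y)\|\le Ky^{-2/3}$, so the seminorm is at most $Kx^{-1/6}$. For the paths $B_h-B_h(\cdot\wedge1)$ the functions $e_i$ are bounded, so it is at most $Kx^{1/2}$. Rescaling the first bound by $z_{p-1}$ and the second by $z_p$ gives
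$$M_p-\tilde M_p=O_P(\Lambda^{-1/6}).\tag{4.1}$$

Let $F$ be the distribution function of $M^*$, and choose $y_0$ with $F(y_0-1)\ge1/2$. By concavity, $\log F$ has slope at most $\log2$ on $[y_0,\infty)$. So $F$ is Lipschitz there. Each block is a union of $O(\log l)$ possibly overlapping octaves, and therefore
$$\sup_{y\ge y_0+1}P\bigl(|M_p-y|\le3\Lambda^{-1/8}\bigr)\le C\Lambda^{-1/8}\log l\to0 .$$
By (4.1), also $\sup_{y\ge y_0+1}P(|\tilde M_p-y|\le2\Lambda^{-1/8})\to0$. The $\tilde M_p$ are independent and tend to infinity in probability, so whp they are pairwise more than $2\Lambda^{-1/8}$ apart. Both claims now follow from (4.1) and exchangeability. $\square$

*Proof of Theorem 4.1.* By passing to subsequences, we may assume that $\kappa_n\to\kappa$. For $\kappa>\kappa_*$, part a) follows from Theorem 3.1 b). So let $\kappa\le\kappa_*$. Then $\rho=O(L)$ and $\max_GJ_n(G)=m\gamma L+o(L)$.

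If $G_n\ne\emptyset$, then $D_n>1/\log l$. For $\kappa<\kappa_*$ this event has vanishing probability, by (3.15). Steps 1–3 take place on the event $G_n=\emptyset$, outside events of vanishing probability.

*Step 1: the satellites.* By (3.11), (3.12) and (3.14), there are exactly $m$ satellites. For each of them, both $\phi(U_c,c)$ and $\|\Delta(U_c)\|^2/(2|U_c|)$ equal $(\gamma+o_P(1))L$. Completing the square in (3.9) then gives
$$|U_c|\,\|c-s_i\|^2=(2\gamma+o_P(1))L,\tag{4.2}$$
where $s_i$ is the atom of $c$.

The set $\bigcup_{p=0}^J[z_p/\Lambda^2,z_p\Lambda^2]$ is covered by $O(\sqrt{\log l})$ octaves. On it, $M^2/2\le(\gamma/2+o_P(1))L$ by Lemma 3.3 a). In view of (3.11), no size $|U_c|$ belongs to this set.

Call an observation *exceptional* if it is mixed or if $\|\Delta_t\|\ge\frac14\min_{i\ne h}\|s_i-s_h\|$. By Lemma 3.4 c) and (3.13), there are $O_P(\log^2l)$ exceptional observations. Every other observation is assigned to a center near the atom of its type. Hence the cluster of a center $c$ near $s_i$ consists of $U_{i,c}$ and exceptional observations.

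It follows that the size of each satellite cluster lies in one of the blocks. We call such a block *occupied*. It also follows that (4.2) holds with the cluster size in place of $|U_c|$.

*Step 2: finer approximations.* We have $l\delta=\sqrt b+b$ and $b\log(n/l)\le b\log l+1$. Thus $\sum_{t\in I}(\delta+\zeta_t)=O_P(\log^2l)$. By (2.4) and (3.1),
$$\|\Delta(U)\|\le\sqrt x\,M(x)+K(x^{1/3}+\log^2l)\qquad\text{for all }x\ge1\text{ and all }U\subset I_i\text{ with }|U|\le x.\tag{4.3}$$
Conversely,
$$\max_i\ \max_{U\subset I_i,\ |U|\le x}\|P_i\Delta(U)\|\ge\sqrt x\,\bigl(M(x)-K\Lambda^{-1/6}\bigr),\qquad\Lambda\le x\le l/\Lambda.\tag{4.4}$$
To see this, choose $i$, a unit vector $u\perp s_i$ and a set $E$ with $|E|\le x$ such that $\int_E\langle u,e_i\rangle\ge\sqrt x\,M(x)-1$. By (2.4), this integral is at most $Kx^{1/3}$ plus the sum of the $\lfloor x\rfloor$ largest positive values of $\langle u,e_i(r)\rangle$, $r\in\mathbb N$ (all of them, if there are fewer). We modify this sum in three ways:

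* Dropping the terms with $r>c_0l$ costs at most $Kx\sqrt{(\log l)/l}$.
* Dropping the remaining $r$ that are not positions in $I_i$ costs $O_P(b)$.
* Replacing $e_i(r(t))$ by $\Delta_t$ costs at most $K(x^{1/3}+\log^2l)$.

Each cost is at most $K\sqrt x\,\Lambda^{-1/6}$, which proves (4.4).

By optimality, a center $c$ near $s_i$ equals $\theta(v)$, where $v$ is the sum of the $N$ points in its cluster. Put $\bar v=v/N-s_i$. Then $\|c-s_i\|\le\|\bar v\|+C\|\bar v\|^2$. We apply (4.3) to $U_{i,c}$ with $x=N\ge\Lambda$ and add the exceptional observations. This gives
$$\sqrt N\,\|c-s_i\|\le M(N)+K\Lambda^{-1/6}.\tag{4.5}$$
For a main center, $N$ is of order $l$ and $M(N)=O_P(1)$. Hence $\|c_i-s_i\|=O_P(l^{-1/2})$. By (4.2), both $D_n$ and $\nu_n$ are therefore attained at satellites, and
$$\nu_nD_n^2=(2\gamma+o_P(1))L.\tag{4.6}$$

*Step 3: an exchange argument.* Suppose that block $p$ is occupied and block $p'$ is not. We show that $M_p>M_{p'}$.

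Remove a satellite $c$ whose cluster size $N$ lies in block $p$, and assign its cluster to the main center $c_h$ of the same atom. With $v$ as above, the cost increases by
$$\langle v,c-c_h\rangle=\tfrac12\|v\|\,\|c-c_h\|^2\le\tfrac12N\|c-c_h\|^2\le\tfrac12M_p^2+K\Lambda^{-1/7}.$$
Here we used (4.5) and $N\le l/\Lambda$.

We now use the freed center in block $p'$. By (4.4), there are $x\in\mathcal B_{p'}$, an index $i$, and a set $U\subset I_i$ with $|U|\le x$ such that
$$\|P_i\Delta(U)\|\ge\sqrt x\,(M_{p'}-K\Lambda^{-1/6}).\tag{4.7}$$
Delete from $U$ the exceptional observations and all members of satellite clusters in blocks below $p'$. These clusters have at most $x/\Lambda^2$ members each. By (4.3), inequality (4.7) therefore persists with a larger $K$.

Every remaining member of $U$ is currently assigned to $c_i$, or to a satellite of $s_i$ in a block above $p'$. By (4.5), these centers are within $K\sqrt{L/(\Lambda x)}$ of $s_i$. By (4.3), every $U'\subset U$ has $\|\Delta(U')\|\le K\sqrt{Lx}$. So, by (3.9), the current assignment of $U$ gains at most $KL\Lambda^{-1/2}$ relative to $s_i$. In contrast, (3.10) and (4.7) show that a center of its own lets $U$ gain at least $\frac12M_{p'}^2-K\Lambda^{-1/7}$.

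The new configuration has at most $k$ centers. Optimality of $A_k^n$ therefore forces $M_{p'}^2\le M_p^2+K\Lambda^{-1/7}$. By Lemma 4.2, this implies $M_{p'}<M_p$.

*Step 4: conclusion.* Rank the blocks by the values $M_p$. By Step 3, the best block is occupied, and all occupied blocks are among the best $m$. By (4.6), the inequality $D_n\ge l^{-p/(2J)}$ holds exactly when one of the first $p$ blocks is occupied. On the event $G_n\ne\emptyset$, it holds in any case for large $n$. Lemma 4.2 thus gives
$$\liminf P\bigl(D_n\ge l^{-p/(2J)}\bigr)\ge\frac pJ .$$
For $\kappa<\kappa_*$ it also gives
$$\limsup P\bigl(D_n\ge l^{-p/(2J)}\bigr)\le1-\binom{J-p}m\Big/\binom Jm .$$
Let $J\to\infty$, with $p/J$ tending to $\alpha$ from below in the first bound and from above in the second. This proves the two probability bounds, which coincide for $m=1$. The other claims follow from Step 2. $\square$

The expansion in Theorem 3.1 d) also tells us how large a drop in the elbow plot must be before it indicates a further factor. The iterated logarithm plays the same role here as in the criterion of Hannan and Quinn (1979).

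**Corollary 4.3.** *Assume (A), let $l_n$ be intermediate, and fix $\bar k>q$. For deterministic $\lambda_n\ge0$, let $\hat q$ minimize $V_k+k\lambda_n$ over $1\le k\le\bar k$. Put*
$$\lambda_n^*=\max\{\gamma\log\log l_n,\ H_1l_n^2/n\}.$$

*a) If $\liminf\lambda_n/\lambda_n^*>1$ and $\lambda_n=o(l_n)$, then $P(\hat q=q)\to1$.*

*b) If $\limsup\lambda_n/\lambda_n^*<1$, then $P(\hat q>q)\to1$.*

*Proof.* For $k<q$, some atom is at distance at least $\frac12\min_{i\ne h}\|s_i-s_h\|$ from all centers. By Lemma 3.4, $V_k/l$ is then whp bounded away from zero, while $V_q=o_P(l)$. In both cases $\lambda_n=o(l)$, so whp $\hat q\ge q$. By Theorem 3.1 d) and $H_r\le rH_1$,
$$V_q-V_{q+m}\le(m+o_P(1))\lambda_n^*,\qquad V_q-V_{q+1}=(1+o_P(1))\lambda_n^* .$$
The first relation gives a), and the second gives b). $\square$

The choice $\lambda_n=\{l_n(\log\log l_n+l_n^2/n)\}^{1/2}$ satisfies the conditions of a) without any knowledge of the coefficients.

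## 5 An example

Consider the recursive max-linear model on two nodes,
$$X_1=Z_1,\qquad X_2=\max\{aZ_1,(1-a)Z_2\},\qquad0<a<1 .$$
Its atoms are $s_1=(1,a)/\sqrt{1+a^2}$ and $s_2=(0,1)$. Here $e_2=0$. For the unit vector $u=(a,-1)/\sqrt{1+a^2}$, which spans $s_1^\perp$,
$$\langle u,e_1(x)\rangle=-\frac{a(1-a)B_1(x)-a^2B_2((1-a)x/a)}{(1+a^2)\,x}.$$
This process has the law of $\sigma B(x)/x$ with $\sigma^2=a^2(1-a)/(1+a^2)^2$. Moreover,
$$\operatorname{Var}\int_E\frac{B(x)}x\,dx=2\int_E\frac{|E\cap(0,y)|}y\,dy\le2|E|,$$
with equality for $E=(0,1]$. Passing to polar coordinates in (2.1), we obtain
$$\gamma=\frac{2a^2(1-a)}{(1+a^2)^2},\qquad H(G)=2(1-a)\int_{\arctan a}^{\pi/2}\frac{g_G(\cos\varphi,\sin\varphi)}{\sin^2(2\varphi)}\,d\varphi .$$
The critical constant is therefore
$$\kappa_*=\frac{a^2}{(1+a^2)^2}\left(\max_{c\in\mathbb S}\int_{\arctan a}^{\pi/2}\frac{g_{\{c\}}(\cos\varphi,\sin\varphi)}{\sin^2(2\varphi)}\,d\varphi\right)^{-1}.$$

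Suppose that three clusters are fitted with $l_n=\lfloor n^\tau\rfloor$. For $0<\tau\le1/2$ the set of centers converges in probability to $\{s_1,s_2\}$, at the random rate of Theorem 4.1. For $1/2<\tau<1$ the third center approaches the set of maximizers $c$ of the last integral. The procedure then reports a prototype in a direction outside the support of the spectral measure.
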